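\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\wh}{\widehat}

\begin{document}
\title{Quantized Low-Rank Regression with Ill-Conditioned Design:\\ Minimax Rates over All Memoryless Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dithered quantization is known to preserve the minimax rate of low-rank multivariate regression when the design is well conditioned and the sample size exceeds the dimension. In this paper, we remove both conditions and optimize over all memoryless quantizers with $B$ bits per sample. When the unknown design covariance has eigenvalues decaying like $j^{-\alpha}$, $\alpha>1$, we determine the minimax prediction risk up to constants, for every rank and for $B$ between a multiple of $\log n$ and the dimension. For one response in high dimension it is $n^{-\alpha/(\alpha+1)}+(nB^{\alpha})^{-\alpha/(2\alpha+1)}$. The lower bound rests on an inequality showing that every quantizer blurs a direction it does not know. The upper bound is attained by hashing dithered random projections, with a decoder that learns the covariance as it decodes. For designs that are only bounded, we show that any fixed number of bits per entry slows the risk from order $n^{-1}$ to order $n^{-1/2}$, and that triangular dithering is essentially optimal.
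\end{abstract}

\begin{IEEEkeywords}
multiresponse regression, covariate quantization, minimax rate, Fisher information, dithering.
\end{IEEEkeywords}

\section{Introduction}\label{sec1}
Training data are often reduced to a few bits at the place where they are collected. The device that does this sees one sample, has a fixed bit budget, and usually knows little about the distribution of the data. A basic question is how much statistical accuracy such a device must lose.

We study this question for low-rank multivariate regression (LRMR),
\begin{equation}\label{model}
y_i=\Theta_0^\top x_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $\Theta_0\in\R^{d_1\times d_2}$ has rank at most $r$. Chen, Wang and Ng \cite{CWN} gave an encouraging answer. They quantize $x_i$ with triangular dither and $y_i$ with uniform dither, and recover $\Theta_0$ with Frobenius error $O(\kappa_0^{-1}\sqrt{r(d_1+d_2)/n})$, so the quantization levels affect only a constant. Here $\kappa_0$ is a lower bound on the eigenvalues of $\Sigma=\E x_ix_i^\top$, and $n\gtrsim d_1+d_2$ is required. They leave the case $n<d_1$ open.

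With exact data, prediction needs neither condition. The risk $r(d_1+d_2)/n$ is attainable however small the eigenvalues are \cite{BSW}, and when they decay the risk does not depend on $d_1$ at all \cite{CDV}. With quantized data, small eigenvalues are a real obstacle. A weak direction of $x_i$ can matter for prediction and still lie far below the quantization noise. The encoder could amplify that direction, but one sample does not tell it where the direction is.

We determine exactly what this costs. Suppose that the $j$-th eigenvalue of $\Sigma$ is at most $j^{-\alpha}$, with $\alpha>1$ and unknown eigenvectors. For one response in high dimension, the best prediction risk with $B\gtrsim\log n$ bits per sample has order
\begin{equation}\label{law}
n^{-\frac{\alpha}{\alpha+1}}+(nB^\alpha)^{-\frac{\alpha}{2\alpha+1}}.
\end{equation}
The first term is the rate for exact data. The second is due to quantization, and its exponent in $n$ stays below $1/2$ however fast the spectrum decays. Our contributions are the following.
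\begin{itemize}
\item We prove a lower bound for every spectrum and every memoryless quantizer (Theorem \ref{thm1}). It holds even if the decoder is given $\Sigma$ and the exact responses.
\item We construct a quantizer that matches this bound for polynomially decaying spectra, for every $r$ and $d_2$ and with $n<d_1$ allowed (Theorem \ref{thm2}). A variant runs in polynomial time and uses $O(\log B)$ times as many bits.
\item For designs with only $\Sigma\preceq I$, we show that $(\frac12+o(1))\log_2\frac{n}{r(d_1+d_2)}$ bits per entry are necessary and sufficient to keep the rate of exact data (Theorem \ref{thm3}). The quantizer of \cite{CWN} attains this.
\end{itemize}

\subsection{Related works}
Regression with quantized covariates is analysed for particular quantizers in \cite{CWN,CNW,ZipML,HS}. The estimation bounds in these works depend on the smallest eigenvalue of $\Sigma$, and the lower bound in \cite{HS} concerns the protocol studied there. Closest to our setting are two recent papers. Zhang, Tang, Liang and Zou \cite{ZTLZ} derive scaling laws for low-precision sketched regression under power-law spectra and prescribed models of quantization noise. The preprint \cite{ME} studies minimax prediction under covariate measurement error. In both, the corruption is part of the model. Here it is designed under a bit budget, and we are not aware of an earlier minimax rate for this problem with an unknown ill-conditioned design.

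Bounding the Fisher information of quantized samples and applying van Trees' inequality is the method of Barnes, Han and \"Ozg\"ur \cite{BHO}. Their information bounds are linear in $B$ for sub-Gaussian scores, and show no loss once $B$ is comparable to the number of parameters. We need a bound that is effective at many bits per entry. Hiding a direction from a non-interactive protocol is in the spirit of Dagan and Feldman \cite{DF}. Our proof combines the classical link between Riesz energy and smoothness of projections (see \cite{PS}) with Glaeser's inequality \cite{Gl}.

Our scheme also has known ingredients: sketched ridge regression \cite{RR}, random binning \cite{SW}, and two independent quantizations of each sample \cite{ZipML}. Undoing a many-to-one quantizer without knowing the covariance was studied for modulo reduction by Romanov and Ordentlich \cite{RO}.

\subsection{Outline}
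Section \ref{sec2} collects notation and standard facts. Section \ref{sec3} defines the problem and proves the lower bound. Section \ref{sec4} gives the optimal scheme for decaying spectra, and Section \ref{sec5} treats bounded spectra. Section \ref{sec6} concludes. Routine proofs are in the Appendix.

\section{Preliminaries}\label{sec2}
\textbf{(Notation).} We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{op}$, $\|\cdot\|_F$ for the operator and Frobenius norms. The pseudo-inverse of $A$ is $A^\dagger$, its best rank-$r$ approximation is $[A]_r$, and $\lambda_j(A)$ is its $j$-th largest eigenvalue. The sub-Gaussian norm $\|\cdot\|_{\psi_2}$ is as in \cite{Ver}. A standard Gaussian matrix has i.i.d.\ $N(0,1)$ entries. Logarithms are natural, and $n\ge2$. Constants $c,C,C_0,\dots$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the parameters $K$ and $\alpha$ below. Any other dependence is shown by a subscript.

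\subsection{High-dimensional probability}
We use four facts.
\begin{itemize}
\item[(F1)] \cite{HKZ} If $\E e^{v^\top x}\le e^{K^2v^\top\Sigma v/2}$ for all $v$, then for any matrix $M$ and $t>0$, with probability at least $1-e^{-t}$,
\[
\|Mx\|^2\le K^2\big(2\Tr(M\Sigma M^\top)+3t\|M\Sigma M^\top\|_{op}\big).
\]
\item[(F2)] \cite{KL} If $g_1,\dots,g_m$ are i.i.d.\ $N(0,A)$ with $\|A\|_{op}\le1$ and $\Tr A\le cm$, then $\|\frac1m\sum_ig_ig_i^\top-A\|_{op}\le\frac12$ with probability at least $1-3e^{-cm}$.
\item[(F3)] \cite[Prop.~10.4]{HMT} If $G$ is $k\times j$ standard Gaussian with $j\le k/2$ and $k\ge8$, then $\Prob(\|G^\dagger\|_{op}\ge 2et/\sqrt k)\le t^{-k/2}$ for $t\ge1$.
\item[(F4)] If $G$ is standard Gaussian with $k$ rows and $P\succeq0$, then $\E\det(I+GPG^\top/k)\le\det(I+P)$.
\end{itemize}

Call a random vector $X$ \emph{$a$-regular} if $\|v^\top X\|_{L^4}\le a$ for all unit $v$, and $\|X1_\Omega\|_{\psi_2}\le a$ for some event $\Omega$ with $\Prob(\Omega^c)\le n^{-10}$. The next lemma is a truncated form of \cite[Lemma 3]{CWN}. It is proved in the Appendix, together with (F4).

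\begin{lemma}\label{lem1}
Let $(X_i,Y_i)$, $i\le N\le n$, be i.i.d.\ copies of a pair of $O(1)$-regular vectors in $\R^p\times\R^q$, with $p+q=O(N)$. Outside an event of probability $2n^{-9}$, the norm $\|\frac1N\sum_iX_iY_i^\top-\E X_1Y_1^\top\|_{op}$ is at most a random variable $Z$ that satisfies
\[
\Prob\Big(Z>C\sqrt{\tfrac{p+q+t}{N}}+\tfrac{Ct}{N}\Big)\le2e^{-t}\qquad(t>0).
\]
In particular, $\E Z^2\lesssim(p+q)/N$.
\end{lemma}

\subsection{Dithered uniform quantization}
Let $\Q_\delta(t)=\delta(\lfloor t/\delta\rfloor+\frac12)$, applied entrywise. A uniform dither has i.i.d.\ entries uniform on $[-\delta/2,\delta/2]$. A triangular dither is the sum of two independent uniform dithers.

\begin{lemma}[\cite{GS}]\label{lem2}
Fix a vector $x$, and let $e=\Q_\delta(x+\tau)-x$. For either dither $\tau$, the entries of $e$ are independent and centered. For uniform dither, $|e_j|\le\delta$. For triangular dither, $|e_j|\le3\delta/2$ and $\E e_j^2=\delta^2/4$.
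\end{lemma}

By Hoeffding's inequality, $\|e\|_{\psi_2}\lesssim\delta$ in both cases.

\section{A lower bound for all memoryless quantizers}\label{sec3}
Fix $K\ge1$, a rank $1\le r\le\min\{d_1,d_2\}$, and a spectral profile $1\ge\mu_1\ge\dots\ge\mu_{d_1}>0$.

\begin{assumption}\label{as1}
The pairs $(x_i,y_i)$ are i.i.d.\ and follow \eqref{model}, with $\rank(\Theta_0)\le r$ and $\|\Theta_0\|_F\le1$. The covariance $\Sigma$ of $x_i$ satisfies $\lambda_j(\Sigma)\le\mu_j$ for all $j$. The noise $\epsilon_i$ is independent of $x_i$. For all $v$ and $w$,
\[
\E e^{v^\top x_i}\le e^{K^2v^\top\Sigma v/2},\qquad \E e^{w^\top\epsilon_i}\le e^{K^2\|w\|^2/2}.
\]
\end{assumption}

A \emph{$B$-bit scheme} consists of the following.
\begin{itemize}
\item (Encoding). Sample $i$ is mapped to $M_i=q_i(x_i,y_i,\omega)\in\{0,1\}^B$. The maps $q_i$ are arbitrary measurable maps, and $\omega$ is shared randomness independent of the data.
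\item (Estimation). The estimator $\wh\Theta$ is any function of $(M_i,y_i)_{i\le n}$ and $\omega$.
\end{itemize}
A scheme may depend on the class of distributions, but not on $\Sigma$ or $\Theta_0$. We study the prediction loss and its minimax value
\[
\Loss(\wh\Theta)=\|\Sigma^{1/2}(\wh\Theta-\Theta_0)\|_F^2,\qquad
\Risk(n,B)=\inf\,\sup\,\E\Loss(\wh\Theta),
\]
where the infimum is over $B$-bit schemes and the supremum is over Assumption \ref{as1}. Note that $\Loss(0)\le1$. We write
\[
D_j=\min\{r,j\}\,(j+d_2),
\]
which is the order of the number of parameters in a $j\times d_2$ matrix of rank at most $r$.

Giving the responses to the estimator strengthens the lower bound. Our upper bounds use only $\dot y_i=\Q_1(y_i+\tau_i)$, with an independent uniform dither $\tau_i$. By (F1), $\|\dot y_i\|^2\lesssim d_2+\log n$ with probability $1-n^{-10}$, so $\dot y_i$ can be sent with $O(d_2+\log n)$ bits. The proofs absorb failure events of this size. Hence the upper bounds also hold under complete quantization.

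\subsection{Information about a hidden direction}
Suppose a scalar $T$ of small variance $s^2$ is observed in Gaussian noise of variance $a^2$. Its posterior mean then has variance about $s^4/a^2$, which is much less than $s^2$. The next lemma says that a quantizer with $b$ bits per entry does no better than noise of variance about $4^{-b}$, when $T$ lies along a direction unknown to it.

\begin{lemma}\label{lem3}
For each $\gamma>0$ there are $p_\gamma$ and $C_\gamma$ such that the following holds for $p\ge p_\gamma$. Let $v$ be uniform on the unit sphere of $\R^p$, $g\sim N(0,I_p)$ and $T\sim N(t_0,s^2)$ be independent, with $s>0$. Let $M$ be a function of
\[
X=Tv+(I-vv^\top)g
\]
taking at most $2^B$ values. Then
\begin{equation}\label{hidden}
\E\big(\E[T-t_0\mid M,v]\big)^2\le C_\gamma\,s^4\,4^{(1+\gamma)B/p}\;\E e^{T^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
Assume that the right side is finite. Choose an integer $\ell\ge3$ with $\frac{2\ell+1}{2\ell-1}\le1+\gamma$, and put $p_\gamma=4\ell+2$. The level sets $A$ of $M$ partition $\R^p$. Let $\pi_A=\Prob(g\in A)$. Given $v$, the law of $X$ has a density, so cells with $\pi_A=0$ can be discarded. Let $f_{A,v}$ be the density of $v^\top g$ given $g\in A$, and let $\varphi$ be the $N(0,1)$ density. Then
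\begin{equation}\label{mass}
\sum_A\pi_Af_{A,v}=\varphi.
\end{equation}

\noindent\emph{Step 1. Projections of a cell are smooth.}

Let $\chi(\xi)=\E[e^{\mathrm i\xi^\top g}\mid g\in A]$, and set
\[
J(w)=\int_\R t^{2\ell}|\chi(tw)|^2\,dt\qquad(w\in\R^p).
\]
By Plancherel's theorem, $J(v)=2\pi\|f_{A,v}^{(\ell)}\|_{L^2(\R)}^2$ whenever $J(v)$ is finite. Take $w\sim N(0,I_p/p)$. The function $J$ is homogeneous of degree $-2\ell-1$, and $\E\|w\|^{-2\ell-1}\ge1$ by Jensen's inequality. Thus $\E J(v)\le\E J(w)$.

Let $g',g''$ be independent with the law of $g$ given $g\in A$, and let $Z=\|g'-g''\|/\sqrt p$. Then $\E|\chi(tw)|^2=\E e^{-t^2Z^2/2}$, so $\E J(w)=C_\ell\,\E Z^{-2\ell-1}$. The density of $g'$ is at most $(2\pi)^{-p/2}/\pi_A$, and the unit ball has volume at most $(2\pi e/p)^{p/2}$. Hence
\[
\Prob(Z\le z)\le(z/z_A)^p,\qquad z_A=\pi_A^{1/p}/\sqrt e.
\]
As $p\ge4\ell+2$, this gives $\E Z^{-2\ell-1}\le2z_A^{-2\ell-1}$. In particular, for almost every $v$ each $f_{A,v}$ has a nonnegative $C^2$ version, which we use from now on. By the Cauchy--Schwarz inequality and concavity,
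\begin{equation}\label{smooth}
\sum_A\pi_A\,\E\|f_{A,v}^{(\ell)}\|_{L^2(\R)}\le C_\ell\sum_A\pi_A^{1-(\ell+1/2)/p}\le C_\ell\,2^{(\ell+1/2)B/p}.
\end{equation}

\noindent\emph{Step 2. From smoothness to Fisher information.}

Let $F\ge0$ on $[-1,1]$. By the Sobolev embedding on an interval, $|F|$ and $|F''|$ are at most
\[
\Lambda=C_\ell\big(\|F\|_{L^1}+\|F^{(\ell)}\|_{L^2}\big).
\]
Evaluating $0\le F(\pm u)\le F(0)\pm uF'(0)+\Lambda u^2/2$ at $u=\sqrt{F(0)/\Lambda}\le1$ gives $F'(0)^2/F(0)\le9\Lambda/4$. If $F(0)=0$, then $F'(0)=0$, and we read the ratio as zero. Applied to $F(u)=f(t+hu)$, this yields
\[
\frac{f'(t)^2}{f(t)}\le C_\ell\Big(h^{-3}\int_{t-h}^{t+h}f+h^{\ell-5/2}\|f^{(\ell)}\|_{L^2(\R)}\Big)\qquad(h>0).
\]
Take $f=f_{A,v}$, multiply by $\pi_A$, and sum. By \eqref{mass} and \eqref{smooth}, for every $t$,
\begin{equation}\label{fisher}
\E\sum_A\pi_A\frac{f_{A,v}'(t)^2}{f_{A,v}(t)}
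\le C_\ell h^{-2}\big(1+h^{\ell-1/2}2^{(\ell+1/2)B/p}\big)\le C_\gamma4^{(1+\gamma)B/p},
\end{equation}
where we chose $h$ so that $h^{\ell-1/2}2^{(\ell+1/2)B/p}=1$.

\noindent\emph{Step 3. Conclude the proof.}

Let $q_A(t)=\Prob(X\in A\mid T=t,v)=\pi_Af_{A,v}(t)/\varphi(t)$. Differentiating and using \eqref{mass},
\[
\sum_A\frac{q_A'(t)^2}{q_A(t)}\le\frac2{\varphi(t)}\sum_A\pi_A\frac{f_{A,v}'(t)^2}{f_{A,v}(t)}+2t^2 .
\]
By \eqref{fisher}, the mean of this over $v$ is at most $C_\gamma4^{(1+\gamma)B/p}e^{t^2/2}$. In particular $q_A'(T)$ is integrable for almost every $v$. Gaussian integration by parts and the Cauchy--Schwarz inequality give, for such $v$,
\[
\E\big[(\E[T-t_0\mid M,v])^2\,\big|\,v\big]=\sum_A\frac{\big(s^2\,\E_Tq_A'(T)\big)^2}{\E_Tq_A(T)}\le s^4\,\E_T\sum_A\frac{q_A'(T)^2}{q_A(T)}.
\]
Averaging over $v$ proves \eqref{hidden}.
\end{proof}

\subsection{The lower bound}
We hide $j$ weak directions among $k$ strong ones. Lemma \ref{lem3} is applied to each weak direction after revealing all the others.

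\begin{theorem}[Lower bound]\label{thm1}
Let $\gamma>0$. For every spectral profile and all $n$ and $B$, the following bounds hold, even for Gaussian data and even if the estimator is given $\Sigma$.

\noindent{\rm(a) (Sampling error).} For $j\le d_1$, $\Risk(n,B)\ge c\min\{\mu_j,D_j/n\}$.

\noindent{\rm(b) (Quantization error).} For $k\ge p_\gamma$ and $j\ge1$ with $k+j\le d_1$,
\[
\Risk(n,B)\ge c_\gamma\min\Big\{\mu_{k+j},\ 2^{-(1+\gamma)B/k}\sqrt{\frac{\mu_kD_j}{n}}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1. A prior.}

We use only the first $k+j$ coordinates, with $k=0$ in part (a). Let $V=[v_1,\dots,v_j]$ be a uniformly random orthonormal frame in $\R^{k+j}$. For a number $0<\kappa\le\mu_{k+j}$, put
\[
x=Vz+\sqrt{\mu_k}\,(I-VV^\top)g,\qquad y=\Gamma^\top z+\epsilon,\qquad\Theta_0=V\Gamma.
\]
Here $z\sim N(0,\kappa I_j)$, $g$ and $\epsilon$ are standard Gaussian, and all are independent. The term in $g$ is absent when $k=0$. The covariance of $x$ has $k$ eigenvalues $\mu_k$ and $j$ eigenvalues $\kappa$, so it obeys the profile.

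Let $r'=\min\{r,j\}$. The matrix $\Gamma\in\R^{j\times d_2}$ is supported on its first $r'$ rows or its first $r'$ columns, whichever block is larger. This block has $N\ge D_j/2$ entries. Draw them independently from the density $\sqrt N\cos^2(\pi\sqrt Nt/2)$ on $|t|\le N^{-1/2}$, whose Fisher information is $\pi^2N$. Then Assumption \ref{as1} holds.

Reveal $V$ to the estimator. Given $(V,\omega)$, the pairs $(M_i,y_i)$ are independent, so their Fisher informations add. Suppose that each has information at most $\mathcal I$ about each entry of $\Gamma$, on average over $(V,\omega)$. Van Trees' inequality \cite{GL}, applied to each entry, gives
\begin{equation}\label{vt}
\E\Loss(\wh\Theta)\ge\kappa\,\E\|V^\top\wh\Theta-\Gamma\|_F^2\ge\frac{\kappa N}{n\mathcal I+\pi^2N}.
\end{equation}
The score of an exact sample for $\Gamma_{hl}$ is $z_h\epsilon_l$. The score of $(M,y)$ is its conditional expectation given $(M,y,V,\omega)$. Hence $\mathcal I=\kappa$ is always valid, and $\kappa=\min\{\mu_j,D_j/n\}$ proves (a).

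\noindent\emph{Step 2. The information is quadratic in $\kappa$.}

Put $a^2=\mu_k4^{-(1+\gamma)B/k}\le1$, and assume $\kappa\le\mu_{k+j}/4$. Fix $(h,l)$. Let $\mathcal G$ be generated by $y$, $\omega$, and $(v_{h'},z_{h'})$ for all $h'\ne h$. Let $\theta^\top$ be row $h$ of $\Gamma$, and put $\tilde y=\theta z_h+\epsilon$, which is $\mathcal G$-measurable.

Given $\mathcal G$, the vector $v_h$ is uniform on the unit sphere of the $(k+1)$-dimensional space $\mathcal W$ orthogonal to the other columns of $V$. Independently of it,
\[
z_h\sim N(\zeta,\kappa'),\qquad\kappa'=\frac{\kappa}{1+\kappa\|\theta\|^2},\qquad\zeta=\kappa'\theta^\top\tilde y.
\]
The component of $x$ orthogonal to $\mathcal W$ is $\mathcal G$-measurable. Its component in $\mathcal W$ is $\sqrt{\mu_k}X$, where $X$ is as in Lemma \ref{lem3} with $v=v_h$ and $T=z_h/\sqrt{\mu_k}$. Thus, given $\mathcal G$, the message is a function of $X$. Write $\beta=\E[z_h-\zeta\mid M,v_h,\mathcal G]$. Lemma \ref{lem3} gives
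\[
\E[\beta^2\mid\mathcal G]\le C_\gamma\frac{\kappa^2}{a^2}\,\E[e^{T^2/2}\mid\mathcal G].
\]
Now $z_h\epsilon_l=\tilde y_l(z_h-\zeta)+\tilde y_l\zeta-\Gamma_{hl}z_h^2$. Conditioning on the larger $\sigma$-field generated by $(M,v_h,\mathcal G)$ can only increase the second moment of the score. So the information is at most
\[
3\E[\tilde y_l^2\beta^2]+3\E[\tilde y_l^2\zeta^2]+3\E z_h^4 .
\]
We have $\|\tilde y_l\|_{L^4}\lesssim1$ and $\|\zeta\|_{L^4}\lesssim\kappa$. Also $\E e^{T^2}\le\sqrt2$, because $T$ is a centered Gaussian of variance at most $1/4$. By the Cauchy--Schwarz inequality we may take
\begin{equation}\label{quad}
\mathcal I=C_\gamma\kappa^2/a^2.
\end{equation}
Finally choose $\kappa=\frac14\min\{\mu_{k+j},a\sqrt{D_j/n}\}$. Then $n\mathcal I\le C_\gamma N$, and \eqref{vt} proves (b).
\end{proof}

\section{The minimax rate under spectral decay}\label{sec4}
For $\mu_j=j^{-\alpha}$, the choice $k\asymp B$ in Theorem \ref{thm1} corresponds to noise of variance $B^{-\alpha}$ on the weak directions. We now show that $B$ bits reach this noise level in many more than $B$ directions at once. We first describe the estimator, and then the quantizer.

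\subsection{The estimator}
Fix a matrix $S\in\R^{m\times d_1}$, and let $u=Sx$ and $\Sigma_u=S\Sigma S^\top$. We call $(u',u'')$ \emph{surrogates at level $a$} if the errors $u'-u$ and $u''-u$ are $O(a)$-regular and centered given $(x,y)$, and $\Xi=\E(u'-u)(u''-u)^\top$ is a known symmetric matrix. From $N$ i.i.d.\ samples, form
\[
\wh\Sigma=\frac1{2N}\sum_i\big(u_i'u_i''^\top+u_i''u_i'^\top\big)-\Xi,\qquad
\wh C=\frac1N\sum_iu_i'\dot y_i^\top.
\]
These are unbiased for $\Sigma_u$ and $C_u=S\Sigma\Theta_0$. Put $A=\Sigma_u+a^2I$. The vectors $A^{-1/2}u'$, $A^{-1/2}u''$ and $\dot y$ are $O(1)$-regular. By Lemma \ref{lem1}, with probability $1-O(n^{-9})$,
\begin{equation}\label{cov}
-\eta_NA\preceq\wh\Sigma-\Sigma_u\preceq\eta_NA,\qquad\eta_N:=C_0\sqrt{\frac{m+\log n}{N}},
\end{equation}
provided that $\eta_N\le1$. Here $C_0\ge1$.

Given $\lambda>0$, let $\wh A=\wh\Sigma+a^2I$ and $H=\wh\Sigma+\lambda I$. We use the reduced-rank ridge estimator
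\begin{equation}\label{est}
\wh\Theta=S^\top\wh\Gamma,\qquad\wh\Gamma=H^{-1}\wh A^{1/2}\big[\wh A^{-1/2}\wh C\big]_r .
\end{equation}
We reset $\wh\Gamma$ to zero if $\wh A$ or $H$ is not positive definite, or if $\|\wh\Gamma\|_F>n$. Thus we always have
\begin{equation}\label{crude}
\Loss(\wh\Theta)\le2n^2\|\Sigma_u\|_{op}+2.
\end{equation}
The bias is measured by
\begin{equation}\label{rho}
\begin{aligned}
\rho_\lambda&=\min_\Gamma\big\{\Loss(S^\top\Gamma)+\lambda\|\Gamma\|_F^2\big\}\\
&=\lambda\Tr\big(\Theta_0^\top\Sigma^{1/2}(\Sigma^{1/2}S^\top S\Sigma^{1/2}+\lambda I)^{-1}\Sigma^{1/2}\Theta_0\big)\le1.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem4}
Suppose that $n/2\le N\le n$, $m+d_2=O(n)$, $a\le1$, $\lambda\ge1/n$, $\eta_N\le1/2$ and $\eta_Na^2\le\lambda/2$. Then there is an event $\mathcal E$ of probability $1-O(n^{-9})$ with
\[
\E\big[\Loss(\wh\Theta)1_{\mathcal E}\big]\lesssim\rho_\lambda+\Big(1+\frac{a^2}\lambda\Big)\Big(1+\frac{\rho_\lambda}\lambda\Big)\frac{D_m}n .
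\]
\end{lemma}

\begin{proof}
The minimizer in \eqref{rho} is $\Gamma=(\Sigma_u+\lambda I)^{-1}C_u$. It has rank at most $\min\{r,m\}$ and satisfies
\[
\|(\Sigma_u+\lambda I)^{1/2}\Gamma\|_F^2=\Loss(0)-\rho_\lambda\le1,\qquad\lambda\|\Gamma\|_F^2\le\rho_\lambda .
\]
Hence $\|A^{1/2}\Gamma\|_F^2\le1+\rho_\lambda/\lambda$. Let
\[
R=\wh C-H\Gamma=(\wh C-C_u)-(\wh\Sigma-\Sigma_u)\Gamma.
\]
Let $\mathcal E$ be the event on which \eqref{cov} holds and Lemma \ref{lem1} bounds both $A^{-1/2}(\wh C-C_u)$ and $A^{-1/2}(\wh\Sigma-\Sigma_u)A^{-1/2}$. Then
\begin{equation}\label{res}
\E\big[\|A^{-1/2}R\|_{op}^21_{\mathcal E}\big]\lesssim(1+\rho_\lambda/\lambda)(m+d_2)/n.
\end{equation}

On $\mathcal E$ we have $\wh A\succeq A/2$ and $H\succeq(\Sigma_u+\lambda I)/2$, and therefore $\wh A\preceq(1+2a^2/\lambda)H$. The matrix $\wh A^{-1/2}H\Gamma$ has rank at most $r$ and differs from $\wh A^{-1/2}\wh C$ by $\wh A^{-1/2}R$. So it differs from $[\wh A^{-1/2}\wh C]_r$ by a matrix of rank at most $2\min\{r,m\}$ and operator norm at most $2\|\wh A^{-1/2}R\|_{op}$. Before any reset, $\Delta=\wh\Gamma-\Gamma$ therefore satisfies
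\begin{equation}\label{del}
\|(\Sigma_u+\lambda I)^{1/2}\Delta\|_F^2\le2\|H^{1/2}\Delta\|_F^2\lesssim(1+a^2/\lambda)\min\{r,m\}\|A^{-1/2}R\|_{op}^2 .
\end{equation}
The hypotheses force $n\ge4$ and $\|\Gamma\|_F\le\sqrt n$. If $\|\wh\Gamma\|_F>n$, the left side of \eqref{del} is thus at least $\lambda n^2/4\ge1$, and resetting $\wh\Gamma$ to zero does not increase it. Finally, $\Loss(\wh\Theta)\le2\rho_\lambda+2\|\Sigma_u^{1/2}\Delta\|_F^2$. Combining this with \eqref{res} and \eqref{del} proves the claim.
\end{proof}

\subsection{Quantizing one covariate}
Fix an integer $k\ge20\log n$ and a level $a>0$, and put $\delta=a\sqrt k$. The encoder acts on $u\in\R^m$ in two steps.
\begin{itemize}
\item (Projection and dithering). Draw a $k\times m$ standard Gaussian matrix $G$ and a uniform dither $\tau$. Compute $z=\Q_\delta(Gu+\tau)$.
\item (Hashing). Send $\mathsf h(z)$, where $\mathsf h$ gives the points of the grid $\delta(\mathbb Z+\frac12)^k$ independent uniform labels in $\{0,1\}^{C_1k}$.
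\end{itemize}
The objects $G$, $\tau$ and $\mathsf h$ are independent and belong to the shared randomness. The encoder uses nothing about $\Sigma_u$. The decoder needs a matrix $P$ that is \emph{admissible at level $a$}, meaning
\begin{equation}\label{adm}
\Sigma_u\preceq P,\qquad\log\det(I+P/a^2)\le k/4.
\end{equation}

\begin{lemma}\label{lem5}
Let $P$ be a fixed matrix admissible at level $a$, and let $C_1$ be a sufficiently large integer.

\noindent{\rm(a) (Decoding).} From $\mathsf h(z)$, $\mathsf h$, $G$ and $P$, one can recover $z$ with probability at least $1-2e^{-k}$.

\noindent{\rm(b) (Reconstruction).} From $z$, $G$ and $P$, one can compute $u'$ such that $u'-u$ is $O(a)$-regular and centered given $(x,y)$.
\end{lemma}

\begin{proof}
Write $z=Gu+e$, with $e$ as in Lemma \ref{lem2}.

(a) Let $W=GPG^\top+\delta^2I$, and let $\mathcal Z$ be the set of grid points $z'$ with $\|W^{-1/2}z'\|\le4K\sqrt k$. Given $G$, (F1) shows that $\|W^{-1/2}Gu\|^2\le5K^2k$ with probability at least $1-e^{-k}$. Also $\|W^{-1/2}e\|\le\sqrt k$. So $z\in\mathcal Z$ with that probability.

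The cubes of side $\delta$ centered at the points of $\mathcal Z$ have disjoint interiors and lie in the ellipsoid $\{z':\|W^{-1/2}z'\|\le5K\sqrt k\}$. Comparing volumes gives $|\mathcal Z|\le(21K)^k\det(W/\delta^2)^{1/2}$. By (F4) and \eqref{adm}, $\E|\mathcal Z|\le(21K)^ke^{k/8}$. The decoder returns a point of $\mathcal Z$ that carries the received label. A wrong point carries it with probability at most $2^{-C_1k}\E|\mathcal Z|\le e^{-k}$.

(b) Let $E$ be the span of the eigenvectors of $P$ with eigenvalue above $a^2$, and let $F=E^\perp$. In an eigenbasis of $P$, write $u=(u_E,u_F)$ and $G=[G_E,G_F]$. The two blocks of $G$ are independent standard Gaussian matrices. Since $\log(1+t)\ge\min\{t,1\}\log2$, condition \eqref{adm} implies that $\dim E\le k/2$. It also implies that the covariance of $u_F$ has trace at most $ka^2$ and operator norm at most $a^2$.

Let $\Pi$ be the projection of $\R^k$ onto the orthogonal complement of the range of $G_E$. Its rank is $k'=k-\dim E\ge k/2$. Define
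\[
u_E'=G_E^\dagger z,\qquad u_F'=G_F^\top\Pi z/k'.
\]
The large component $u_E$ cancels from the error of both formulas.

Write $u_F=wf$ with $w\ge0$ and $\|f\|=1$, and put $g=G_Ff$. Given $(u,G_E)$, the vector $g$ is standard Gaussian. Decompose a unit vector as $v=(v_E,\,v_1f+v_2)$ with $v_2\perp f$. Then $v^\top(u'-u)=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=w\,v_E^\top G_E^\dagger g,& T_2&=\big(v_E^\top G_E^\dagger+v_1g^\top\Pi/k'\big)e,\\
T_3&=(G_Fv_2)^\top\Pi(wg+e)/k',& T_4&=v_1w\big(\|\Pi g\|^2/k'-1\big).
\end{align*}
If $E$ or $F$ is trivial, the terms involving it vanish. We condition on $(x,y)$ and examine each term.
\begin{itemize}
\item Given $G_E$, the term $T_1$ is a centered Gaussian with standard deviation at most $w\|G_E^\dagger\|_{op}$.
\item Given $G$, the term $T_2$ is centered with $\psi_2$-norm $O(\delta\|G_E^\dagger\|_{op}+\delta\|g\|/k)$, by Lemma \ref{lem2}.
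\item The vector $e$ is determined by $(G_E,g,\tau)$, and $G_Fv_2$ is independent of these. Given them, $T_3$ is a centered Gaussian with standard deviation at most $2(w\|g\|+\delta\sqrt k)/k$.
\item Given $G_E$, the variable $\|\Pi g\|^2$ is $\chi^2_{k'}$. So $T_4$ is centered, and $\Prob(|T_4|>wt)\le2e^{-ck\min\{t,t^2\}}$.
\end{itemize}
Thus the error is centered. The three variables $w/(a\sqrt k)$, $\sqrt k\|G_E^\dagger\|_{op}$ and $\|g\|/\sqrt k$ are independent, and by (F1) and (F3) their $L^4$ norms are $O(1)$. Hence each $T_j$ has $L^4$ norm $O(a)$.

The same facts show that all three variables are at most $C$ on an event $\Omega$ with $\Prob(\Omega^c)\le3e^{-k}\le n^{-10}$. This event does not depend on $v$. On $\Omega$, the conditional scales of $T_1,T_2,T_3$ are $O(a)$. Also $|T_4|\lesssim w$ on $\Omega$, so only the Gaussian range of its tail bound is needed, with scale $w/\sqrt k\lesssim a$. Hence $\|T_j1_\Omega\|_{\psi_2}\lesssim a$ for each $j$.
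\end{proof}

Running the encoder twice, with independent randomness, costs $2C_1k$ bits. It yields surrogates at level $a$ with $\Xi=0$.

\subsection{The minimax rate}
It remains to supply an admissible $P$. We encode successive batches of samples at decreasing levels, all fixed in advance. Each batch gives a covariance estimate accurate enough to decode the next one. Nothing is sent back to the encoders.

\begin{theorem}[Minimax rate]\label{thm2}
Let $\mu_j=j^{-\alpha}$ with $\alpha>1$, and define
\[
\Phi=\max_{1\le j\le d_1}\min\{j^{-\alpha},\nu_j\},\qquad\nu_j=\frac{D_j}n+\sqrt{\frac{D_j}{nB^\alpha}} .
\]

\noindent{\rm(a) (Lower bound).} If $d_1\ge C$ and $1\le B\le d_1$, then $\Risk(n,B)\gtrsim\Phi$.

\noindent{\rm(b) (Upper bound).} If $B\ge C\log n$, then $\Risk(n,B)\lesssim\Phi$.

\noindent The constants depend only on $\alpha$ and $K$.
\end{theorem}

\begin{proof}
(a) Since $\Risk$ is nonincreasing in $B$, we may assume that $B$ exceeds a large constant. Fix $j\le d_1$. If $D_j/n\ge B^{-\alpha}$, then $\nu_j\le2D_j/n$, and Theorem \ref{thm1}(a) gives $\Risk\gtrsim\min\{j^{-\alpha},\nu_j\}$. Otherwise,
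\[
\nu_j\le2\sqrt{D_j/(nB^\alpha)}\le2B^{-\alpha}.
\]
Apply Theorem \ref{thm1}(b) with $\gamma=1$, $k=\lfloor B/2\rfloor$, and $\lceil j/2\rceil$ in place of $j$. As $D_{\lceil j/2\rceil}\ge D_j/4$, we get $\Risk\gtrsim\min\{B^{-\alpha},j^{-\alpha},\nu_j\}\gtrsim\min\{j^{-\alpha},\nu_j\}$.

(b) We have $\Phi\ge1/n$. The zero estimator suffices if $n$ is bounded or $\nu_1\ge1$, so we exclude these cases. We may also assume $B\le n$, since replacing $B$ by $\min\{B,n\}$ changes $\Phi$ by a factor of at most two.

\noindent\emph{Step 1. Parameters.}

Let $m$ be the largest $j\le d_1$ with $\nu_j\le j^{-\alpha}$, and put $\lambda=\Phi$. Then $\nu_m\le\lambda$, and $\lambda\ge(2m)^{-\alpha}$ if $m<d_1$. Since $D_m\ge m+d_2$, the inequality $\nu_m\le m^{-\alpha}$ gives
\begin{equation}\label{size}
m+d_2\le n,\qquad m^{\alpha+1}\le n,\qquad m^{2\alpha+1}\le nB^\alpha.
\end{equation}
Let $k=\lfloor B/(2C_1)\rfloor$. Because $\alpha>1$, for every $t>0$ we have
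\begin{equation}\label{logdet}
\log\det(I+\Sigma/t)\le\int_0^\infty\log(1+s^{-\alpha}/t)\,ds\lesssim t^{-1/\alpha}.
\end{equation}
Put $a^2=C_2k^{-\alpha}$, with $C_2$ so large that $\log\det(I+2\Sigma/a^2)\le k/16$. The constant in $B\ge C\log n$ is chosen last. In particular, we may assume $a\le1$ and $e^{-k/16}\le n^{-10}$.

\noindent\emph{Step 2. A common sketch.}

If $m=d_1$, let $S=I$. Otherwise let $\sqrt m\,S$ be a standard Gaussian matrix, the same for all samples. By (F4), Markov's inequality, and (F1) applied to $\Tr\Sigma_u=\|S\Sigma^{1/2}\|_F^2$, with probability $1-O(n^{-10})$,
\begin{equation}\label{sk}
\log\det(I+2\Sigma_u/a^2)\le k/8,\qquad\Tr\Sigma_u\le k.
\end{equation}
Also $\E(\Tr\Sigma_u)^2\lesssim1$.

We claim that $\E\rho_\lambda\lesssim\lambda$. For $S=I$ this is immediate from \eqref{rho}. Otherwise take $\lambda'=C_3\lambda$ with $C_3\ge1$ large. By \eqref{logdet}, $\Tr\big(\Sigma(\Sigma+\lambda'I)^{-1}\big)\le cm$. Apply (F2) to the rows of $\sqrt m\,S\Sigma^{1/2}(\Sigma+\lambda'I)^{-1/2}$. With probability at least $1-3e^{-cm}$,
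\[
\Sigma^{1/2}S^\top S\Sigma^{1/2}+\lambda'I\succeq\tfrac12(\Sigma+\lambda'I),
\]
and then $\rho_\lambda\le\rho_{\lambda'}\le2\lambda'$. As $\rho_\lambda\le1$ always, and $e^{-cm}\lesssim m^{-\alpha}\lesssim\lambda$, the claim follows.

\noindent\emph{Step 3. The batches.}

Let $L$ be the smallest integer with $2^La^2\ge4m$, so that $1\le L\lesssim\log n$. Put $a_s^2=2^{L-s}a^2$ for $0\le s\le L$. Batches $0,\dots,L-1$ contain $N=\lfloor n/(2L)\rfloor$ samples each, and batch $L$ contains the rest. Each $u_i=Sx_i$ in batch $s$ is encoded twice at level $a_s$. This uses at most $B$ bits.

Write $\eta=\eta_N$. We need
\begin{equation}\label{eta}
\eta\le1/48,\qquad\eta m\le k/48.
\end{equation}
The first inequality holds for large $n$, because $m\le\sqrt n$ by \eqref{size}. It implies the second when $m\le k$. When $m>k$, \eqref{size} gives
\[
\frac{\eta^2m^2}{k^2}\lesssim\frac{m^3\log n}{nk^2}\lesssim\Big(\frac km\Big)^{2\alpha-2}\frac{\log n}{k^\alpha}\le\frac{\log n}k,
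\]
which is small because $B\ge C\log n$.

\noindent\emph{Step 4. Each batch unlocks the next.}

Fix $S$ satisfying \eqref{sk}. The matrix $P_0=kI$ is admissible at level $a_0$, since $\log\det(I+P_0/a_0^2)\le mk/a_0^2\le k/4$.

Suppose that $P_s$, computed from the earlier batches, is admissible at level $a_s$, where $s<L$. Batch $s$ is independent of those batches. By Lemma \ref{lem5}, outside an event of conditional probability $O(n^{-9})$, all its messages are decoded correctly and its estimate $\wh\Sigma_s$ satisfies \eqref{cov} at level $a_s$. Here \eqref{cov} is applied to the surrogates computed from the true grid points. Put
\[
P_{s+1}=\frac{\wh\Sigma_s+\eta a_s^2I}{1-\eta}.
\]
Then $\Sigma_u\preceq P_{s+1}\preceq2\Sigma_u+3\eta a_s^2I$. By \eqref{sk} and \eqref{eta},
\[
\log\det(I+P_{s+1}/a_{s+1}^2)\le\log\det(I+2\Sigma_u/a^2)+6\eta m\le k/4 .
\]
So $P_{s+1}$ is admissible at level $a_{s+1}$. By induction, $P_L$ is admissible at level $a$ with probability $1-O(n^{-8})$. If any decoding operation is undefined, the scheme outputs zero.

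\noindent\emph{Step 5. Conclude the proof.}

Decode batch $L$ with $P_L$ and apply \eqref{est}. This batch has $N'\ge n/2$ samples, so $\eta_{N'}\le\eta\le1/2$. Moreover,
\[
\eta_{N'}a^2\lesssim B^{-\alpha}\sqrt{\frac{m\log n}n}\le\sqrt{\frac{\log n}{B^\alpha}}\;\nu_m,
\]
so $\eta_{N'}a^2\le\lambda/2$. Thus Lemma \ref{lem4} applies, conditionally on $S$ and the earlier batches. Since $\E\rho_\lambda\lesssim\lambda$, the event on which nothing fails contributes at most a constant times
\[
\lambda+\Big(1+\frac{a^2}\lambda\Big)\frac{D_m}n\lesssim\lambda+\nu_m+\frac{\nu_m^2}\lambda\le3\lambda
\]
to the risk. All failure events together have probability $O(n^{-8})$. By \eqref{crude} and the Cauchy--Schwarz inequality, they contribute $O(n^{-2})$. Hence the risk is $O(\lambda)=O(\Phi)$.
\end{proof}

\begin{remark}[The scaling law]
Let $d_2=r=1$, $d_1\ge n^{1/(\alpha+1)}$ and $C\log n\le B\le d_1$. Then $D_j=j+1$, and $\Phi$ has the order \eqref{law}. The rate of exact data is retained if and only if $B\gtrsim n^{1/(\alpha+1)}$, however large $d_1$ is. If a total of $T=nB$ bits can be divided freely between samples and precision, the best choice is $B\asymp T^{1/(\alpha+2)}$, with risk of order $T^{-\alpha/(\alpha+2)}$.
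\end{remark}

\begin{remark}[Compared to other ways of spending the bits]
A single sketch to $B$ dimensions confines the predictor to a subspace chosen in advance. Its worst-case risk is $\gtrsim B^{-\alpha}$ for every $n$, as one sees from $\Sigma=(2B)^{-\alpha}I_{2B}$ and a random unit $\Theta_0$. Drawing a fresh $G$ for each sample removes this floor. In the other direction, the analogous sequence model with a basis known to the encoders has the rate $(nB)^{-\alpha/(\alpha+2)}$ in its intermediate regime \cite{ZL}. This is smaller than \eqref{law} whenever $B\ll n^{1/(\alpha+1)}$.
\end{remark}

\begin{remark}[Computation]
Only the hash is computationally expensive, because it is inverted by a search. One can send $z$ itself instead. On the event \eqref{sk}, (F1) shows that all entries of $z/\delta$ have magnitude at most $k^{O(1)}$ with probability $1-O(e^{-k})$, so $O(k\log k)$ bits suffice. The scheme then consists of dithered uniform quantization and linear algebra, and runs in polynomial time. It attains Theorem \ref{thm2}(b) with $B$ replaced by $B/\log B$ in both the hypothesis and the bound.
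\end{remark}

\section{Bounded spectra and the optimality of triangular dither}\label{sec5}
We return to the setting of \cite{CWN}, with $b$ bits per entry, and drop only the lower bound on the eigenvalues. Exact data give risk of order $D/n$, where $D=r(d_1+d_2)$.

\begin{theorem}[Bounded spectra]\label{thm3}
Let $\mu_j=1$ for all $j$, and fix $\gamma>0$. Suppose that $D\le n$, $d_1\ge C_\gamma\log n$, and $B=bd_1$ with $b\ge C$. Then
\[
c_\gamma\Big(\frac Dn+2^{-(1+\gamma)b}\sqrt{\frac Dn}\Big)\le\Risk(n,B)\le C\Big(\frac Dn+2^{-b}\sqrt{\frac Dn}\Big).
\]
The upper bound is attained by triangular dither for the covariates, uniform dither for the responses, and the estimator \eqref{est} with $S=I$.
\end{theorem}

The proof is in the Appendix. For fixed $b$, the risk has order $\sqrt{D/n}$. To recover the order $D/n$ as $n/D\to\infty$, it is necessary and sufficient to use $(\frac12+o(1))\log_2(n/D)$ bits per entry.

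\begin{remark}[The role of the smallest eigenvalue]
In the setting of Theorem \ref{thm3}, suppose also that $\Sigma\succeq\kappa_0I$ with $\kappa_0\le1/4$. Use \eqref{vt} and \eqref{quad} with $\kappa=\kappa_0$, and with $k,j$ as in the proof of Theorem \ref{thm3}. Every scheme then has
\[
\sup\E\|\wh\Theta-\Theta_0\|_F^2\ge c_\gamma\min\Big\{1,\ 4^{-(1+\gamma)b}\frac{D}{n\kappa_0^2}\Big\}.
\]
Thus no memoryless quantizer with bounded $b$ improves the factor $\kappa_0^{-1}$ in the Frobenius bound of \cite[Theorem 1(b)]{CWN}. With exact data the factor is $\kappa_0^{-1/2}$.
\end{remark}

\section{Conclusions}\label{sec6}
We determined the minimax prediction risk of quantized LRMR for unknown, ill-conditioned designs, including the case $n<d_1$. In this setting quantization changes the exponent of the rate, because every memoryless quantizer blurs the weak directions of the design. For polynomially decaying spectra, dithered random projections and a decoder that learns the covariance reach the smallest possible blur up to a constant.

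Several questions remain. Our upper bound needs $B\gtrsim\log n$ and uses the value of $\alpha$, and its polynomial-time version loses a factor $\log B$ in bits. The lower bound concerns fixed-length messages without feedback. We have also kept the signal-to-noise ratio of constant order, and the joint dependence on the noise level and the spectrum is open.

\appendix

\subsection{The proof of Theorem \ref{thm3}}
\begin{proof}
Theorem \ref{thm1}(a) with $j=d_1$ gives the term $D/n$ in the lower bound. For the other term, take $j=\lceil\gamma'd_1\rceil$ and $k=d_1-j$. We choose $\gamma'>0$, depending only on $\gamma$, so that $(1+\gamma')d_1/k\le1+\gamma$ for all large $d_1$. Since $D_j\ge\gamma'^2D$, Theorem \ref{thm1}(b) with $\gamma'$ in place of $\gamma$ gives the claim.

For the upper bound, the zero estimator suffices unless $D\le cn$. Let $\delta=C_42^{-b}$, which is at most $1$ for $b\ge C$. Let $\dot x_i=\Q_\delta(x_i+\tau_i')$ with triangular dither $\tau_i'$. By (F1), $\|\dot x_i\|\le C_5\sqrt{d_1}$ with probability at least $1-e^{-d_1}\ge1-n^{-10}$. Comparing volumes, this ball contains at most $(C_4/\delta)^{d_1}=2^B$ grid points, if $C_4$ is large. The encoder sends the index of $\dot x_i$, or an arbitrary message if $\dot x_i$ lies outside the ball.

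By Lemma \ref{lem2}, $u'=u''=\dot x$ are surrogates at level $a=\delta$, with $S=I$ and $\Xi=\delta^2I/4$. Take $N=n$ and
\[
\lambda=C_6\big(D/n+\delta\sqrt{D/n}\big)
\]
with $C_6$ large. As $\eta_n\lesssim\sqrt{D/n}$, the hypotheses of Lemma \ref{lem4} hold. Also $\rho_\lambda\le\lambda$ by \eqref{rho}. The lemma therefore gives a contribution of order $\lambda+(1+\delta^2/\lambda)D/n\lesssim\lambda$. By \eqref{crude}, the failure events contribute $O(n^{-7})$.
\end{proof}

\subsection{Auxiliary facts}
\subsubsection{The proof of Lemma \ref{lem1}}
Let $\bar X_i$ and $\bar Y_i$ be the vectors multiplied by the indicators in the definition of regularity. These pairs are i.i.d., and they all agree with $(X_i,Y_i)$ outside an event of probability $2n^{-9}$. H\"older's inequality and the $L^4$ bounds give
\[
\|\E X_1Y_1^\top-\E\bar X_1\bar Y_1^\top\|_{op}\le Cn^{-5}.
\]
Take $Z=\|\frac1N\sum_i\bar X_i\bar Y_i^\top-\E\bar X_1\bar Y_1^\top\|_{op}+Cn^{-5}$. For unit vectors $v$ and $w$, the products $(v^\top\bar X_i)(w^\top\bar Y_i)$ have sub-exponential norm $O(1)$. Apply Bernstein's inequality \cite[Theorem 2.8.1]{Ver} and a union bound over $\frac14$-nets of the two spheres, which contain at most $9^{p+q}$ pairs. The operator norm is at most twice the maximum over these pairs, and the tail bound follows. Integrating it gives the bound on $\E Z^2$. \qed

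\subsubsection{The proof of (F4)}
By rotation invariance, we may take $P=\mathrm{diag}(p_1,\dots,p_m)$. Expanding in principal minors,
\[
\det(I+GPG^\top/k)=\sum_{J\subset\{1,\dots,m\}}k^{-|J|}\det(G_J^\top G_J)\prod_{j\in J}p_j,
\]
where $G_J$ consists of the columns indexed by $J$. The Gram--Schmidt process gives
\[
\E\det(G_J^\top G_J)=k(k-1)\cdots(k-|J|+1)\le k^{|J|}
\]
for $|J|\le k$, and the determinant vanishes for $|J|>k$. Summing over $J$ gives the bound $\prod_j(1+p_j)=\det(I+P)$. \qed

\end{document}
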